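\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the uniform validity of\\ penalised bias-reduced double-robust estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasso estimators of nuisance parameters converge slowly, which complicates inference for the average treatment effect. Avagyan and Vansteelandt (2017) proposed penalised bias-reduced estimators whose imprecision can be ignored, even when both working models are misspecified. The main difficulty in justifying this is that the outcome model is fitted with weights estimated from the same data. In this article, we give a short, self-contained proof of their result, with the same rate and sparsity condition. We show that the estimated weights affect the outcome fit and the final expansion through one and the same sum of squares. Because the weights do not depend on the outcomes, this sum is bounded by taking a conditional expectation. The rest of the argument is one elementary Lasso inequality, used twice. When the covariates are bounded, the outcome residuals need only have a bounded conditional second moment.
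\end{abstract}

\section{Introduction}

Estimating an average treatment effect from observational data often requires adjustment for many covariates, and hence some form of regularisation. Double-robust (DR) estimators, which combine a propensity score model with an outcome model, are insensitive to the resulting bias when both models are correct and sufficiently sparse (Farrell, 2015). This protection is generally lost when one model is wrong.

Avagyan and Vansteelandt (2017) restore it by adding an $\ell_1$ penalty to the bias-reduced estimating equations of Vermeulen and Vansteelandt (2015). Their Proposition 1 states that estimation of the nuisance parameters then changes the DR estimator by a term of order $s\log p/n$, where $n$ is the sample size, $p$ the number of covariates and $s$ the total sparsity. Their argument combines a Taylor expansion with $\ell_1$ and $\ell_2$ convergence rates, which are deferred to supplementary materials. These rates are the hard part. In particular, standard Lasso theory does not cover an outcome regression whose loss involves the fitted propensity scores, a point raised by Ghosh and Tan (2020).

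The closest earlier work, and the most direct complete proof that we know, is due to Tan (2020a). It builds on a separate analysis of the propensity score estimator (Tan, 2020b). It then handles the estimated weights through concentration of residual-weighted Gram matrices and inversion of a quadratic inequality for a Bregman divergence, assuming bounded covariates and sub-Gaussian residuals. Other analyses modify the estimator, by sample splitting (Bradic et al., 2019; Smucler et al., 2019) or by a further calibration step (Ning et al., 2020).

In this article, we keep the original estimator and Tan's two-stage order of analysis, but dispense with the residual-weighted Gram matrices. The reason is that their quadratic forms are needed in only one direction, namely the estimation error of the propensity score coefficients, and this direction is fixed once treatments and covariates are given. Conditioning on outcome-free weights is a familiar way to centre a remainder when the outcome model is correct (e.g., Farrell, 2015; Athey et al., 2018; Bradic et al., 2019). We apply it instead to a sum of squares, so that the residuals need not have conditional mean zero. We moreover obtain the rates of both nuisance parameter estimators from a single lemma. The only probabilistic results that we import are textbook inequalities for independent variables.

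Section 2 recalls the estimator, states and proves the result, and records some by-products. Section 3 discusses the scope of the argument. The Appendix verifies a routine bound on three sample averages.

\section{Penalised Bias-Reduced Double-Robust Estimation}

\subsection{Background}

We observe $n$ i.i.d.\ copies of an outcome $Y$, a treatment $A\in\{0,1\}$ and covariates $X\in\mathbb{R}^p$. Let $Z=(1,X')'$, and write $\En$ for the sample average. The target is the counterfactual mean $\mu_0=E\{Y(1)\}$, which is identified under consistency, positivity and no unmeasured confounding. As in Avagyan and Vansteelandt (2017), the working models are
\[
\mathcal{A}:\ P(A=1|X)=\mathrm{expit}(\gamma'Z),\qquad \mathcal{B}:\ E(Y|A=1,X)=\beta'Z.
\]
Neither is assumed to hold. For an estimator $\hat\eta$ of $\eta=(\gamma',\beta')'$, the DR estimator is $\hat\mu=\En U(\hat\eta)$, where
\[
U(\eta)=\beta'Z+A(1+e^{-\gamma'Z})(Y-\beta'Z).
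\]

\subsection{The proposal of Avagyan and Vansteelandt}

The penalised bias-reduced estimators are computed in turn:
\begin{align}
\hat\gamma&\in\arg\min_\gamma\ \En\{Ae^{-\gamma'Z}+(1-A)\gamma'Z\}+\lambda_\gamma\|\gamma\|_1,\label{gam}\\
\hat\beta&\in\arg\min_\beta\ \tfrac12\En\{\hat W(Y-\beta'Z)^2\}+\lambda_\beta\|\beta\|_1,\qquad \hat W=Ae^{-\hat\gamma'Z}.\label{bet}
\end{align}
The outcomes do not appear in (\ref{gam}), and we take $\hat\gamma$ to be a measurable function of $(A_i,X_i)_{i\le n}$. We set it to zero if no minimiser exists; Section \ref{further} shows that this has vanishing probability. The minimisers solve the penalised estimating equations
\begin{equation}\label{kkt}
\En\{(\hat W+A-1)Z\}=\lambda_\gamma g_\gamma,\qquad \En\{\hat W(Y-\hat\beta'Z)Z\}=\lambda_\beta g_\beta.
\end{equation}
Here, $g_\gamma$ and $g_\beta$ are subgradients of the $\ell_1$ norm at $\hat\gamma$ and $\hat\beta$. Their entries lie in $[-1,1]$ and equal the sign of the corresponding coefficient when that is non-zero.

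\subsection{Asymptotic properties}

We allow $p$ and the observed data law $P_n$ to vary with $n$. Let $\eta^*=(\gamma^{*\prime},\beta^{*\prime})'$ solve $E\{\partial U(\eta)/\partial\eta\}=0$ under $P_n$, and define
\[
W=Ae^{-\gamma^{*\prime}Z},\qquad \eps=Y-\beta^{*\prime}Z,\qquad \Sigma=E(WZZ'),\qquad r=\sqrt{\frac{\log p}{n}}.
\]
The definition of $\eta^*$ says precisely that the averages
\[
\xi_\gamma=\En\{(W+A-1)Z\}\qquad\mbox{and}\qquad \xi_\beta=\En(W\eps Z)
\]
have mean zero. Let $S_\gamma,S_\beta$ be the supports of $\gamma^*,\beta^*$, and $s_\gamma,s_\beta$ their sizes.

The regularity conditions of the original proposition are in supplementary materials that were not available to us, so we state ours in full. Fix constants $K\ge1$ and $L>1$.
\begin{itemize}
\item[(C1)] With probability 1, $W\le K$ and $E(\eps^2|A=1,X)\le K$.
\item[(C2)] For $S=S_\gamma$ and $S=S_\beta$, we have $\|d_S\|_1^2\le K|S|\,d'\Sigma d$ whenever $\|d_{S^c}\|_1\le L\|d_S\|_1$.
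\item[(C3)] Either (a) $\|Z\|_\infty\le K$, in which case we put $M_n=K$; or (b) $E\exp(A\eps^2/K)\le2$ and $E\exp(Z_j^2/K)\le2$ for all $j$, in which case we put $M_n=\sqrt{2K\log(np)}$.
\item[(C4)] $p\to\infty$ and $s_\gamma+s_\beta\le s_n$, where $1\le s_n\le2(p+1)$ and $M_ns_nr\to0$.
\end{itemize}
Let $\mathcal{P}_n$ be the class of laws that satisfy these conditions, for a given sequence $s_n$ and a given option in (C3). Fixed $p$ is treated in Section \ref{further}.

Condition (C2) is the usual compatibility condition, which is implied by a restricted eigenvalue condition (B\"uhlmann and van de Geer, 2011). With option (a), the conditions are an asymptotic form of those in Tan (2020a), with sub-Gaussian residuals relaxed to a second moment. The requirement $M_ns_nr\to0$ then says that the $\ell_1$ rates tend to zero, which Avagyan and Vansteelandt also suppose in their proof. With either option, it follows from their sparsity condition $s_n\log p/\sqrt n\to0$. Indeed, if $p\ge n^{1/4}$ then $\log(np)\le5\log p$, and otherwise $M_ns_nr=O(n^{-1/4}\log n)$.

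\begin{proposition}\label{main}
Assume (C1)--(C4). There is a constant $c_0$, depending only on $K$ and $L$, such that if $c_0r\le\lambda_\gamma,\lambda_\beta\le c_1r$ for some constant $c_1$, then
\[
\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\{U_i(\hat\eta)-U_i(\eta^*)\}\Bigr|=O_{P_n}\Bigl\{(s_\gamma+s_\beta)\frac{\log p}{\sqrt n}\Bigr\}
\]
uniformly over $P_n\in\mathcal{P}_n$. If $s_n\log p/\sqrt n\to0$, then for every $x>0$,
\[
\lim_{n\to\infty}\ \sup_{P_n\in\mathcal{P}_n}P_n\Bigl[\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\{U_i(\hat\eta)-U_i(\eta^*)\}\Bigr|>x\Bigr]=0.
\]
Both working models $\mathcal{A}$ and $\mathcal{B}$ may be misspecified.
\end{proposition}

The original statement displays only the upper bound on the penalties. Some lower bound is necessarily implicit in it, since $\hat\gamma$ need not exist otherwise (see Section \ref{further}).

We will work on the event
\[
\mathcal{E}_n=\Bigl\{\|\xi_\gamma\|_\infty\le Br,\ \ \|\xi_\beta\|_\infty\le Br,\ \ \|\En(WZZ')-\Sigma\|_\infty\le Br,\ \ \max_i\|Z_i\|_\infty\le M_n\Bigr\},
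\]
where $\|\cdot\|_\infty$ is the largest absolute entry. This event involves no estimated quantity. The Appendix shows that $\sup_{\mathcal{P}_n}P_n(\mathcal{E}_n^c)\to0$ for a constant $B$ depending only on $K$. Put $\tau=(L-1)/(L+1)$ and choose any $c_0$ for which $\kappa=\tau c_0-B$ is positive.

Below, $\|f\|_W=\{\En(Wf^2)\}^{1/2}$. Constants, including those implied by $\lesssim$, depend only on $K,L,c_0$ and $c_1$, and `$n$ large' is uniform over $\mathcal{P}_n$. The following form of the basic Lasso inequality will serve for both working models.

\begin{lemma}\label{lasso}
There is a constant $C$ such that the following holds on $\mathcal{E}_n$ for $n$ large. Let $\theta$ stand for $\gamma$ or $\beta$, let $d\in\mathbb{R}^{p+1}$, and let $g$ be a subgradient of the $\ell_1$ norm at $\theta^*+d$. If
\begin{equation}\label{hyp}
d'(\xi_\theta-\lambda_\theta g)\ge\|d'Z\|_W^2/D-h\|d'Z\|_W
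\end{equation}
for some (possibly random) $D>0$ and $h\ge0$, then
\[
\|d'Z\|_W\le CD(r\sqrt{s_\theta}+h)\qquad\mbox{and}\qquad r\|d\|_1\le CD(s_\theta r^2+h^2).
\]
\end{lemma}

\noindent\textit{Proof:} Write $S=S_\theta$. We have $g_jd_j=|d_j|$ off $S$, $|g_j|\le1$ on $S$, and $\|\xi_\theta\|_\infty+\kappa r\le\tau\lambda_\theta$. Hence
\[
d'(\xi_\theta-\lambda_\theta g)+\kappa r\|d\|_1\le\lambda_\theta\bigl(\tau\|d\|_1+\|d_S\|_1-\|d_{S^c}\|_1\bigr)=\frac{2\lambda_\theta}{L+1}\bigl(L\|d_S\|_1-\|d_{S^c}\|_1\bigr).
\]
If the right-hand side is positive, then (C2) applies and $\|d\|_1\le(1+L)\|d_S\|_1$. Since $s_nr\to0$, we then have for $n$ large that
\[
\|d_S\|_1^2\le Ks_\theta\bigl(\|d'Z\|_W^2+Br\|d\|_1^2\bigr)\le Ks_\theta\|d'Z\|_W^2+\tfrac12\|d_S\|_1^2.
\]
In all cases, therefore,
\begin{equation}\label{key}
d'(\xi_\theta-\lambda_\theta g)+\kappa r\|d\|_1\le2c_1r\sqrt{2Ks_\theta}\,\|d'Z\|_W.
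\end{equation}
With $y=2c_1r\sqrt{2Ks_\theta}+h$, (\ref{hyp}) and (\ref{key}) give $\|d'Z\|_W^2/D+\kappa r\|d\|_1\le y\|d'Z\|_W$. Dropping the second term yields $\|d'Z\|_W\le Dy$. Dropping the first then yields $\kappa r\|d\|_1\le Dy^2$. $\Box$

\bigskip
\noindent\textit{Proof of Proposition \ref{main}:} Let
\[
a=\hat\gamma-\gamma^*,\qquad b=\hat\beta-\beta^*,\qquad u=a'Z,\qquad v=b'Z,
\]
so that $\hat W=We^{-u}$ and $Y-\hat\beta'Z=\eps-v$. Take $n$ large. The first three steps are deterministic and take place on $\mathcal{E}_n$.

\medskip
\noindent\textit{Step 1: the propensity score.} Let $t=\max_i|u_i|$. For real $x$, we have $x(1-e^{-x})\ge x^2/(1+|x|)$; this follows from $e^x\ge1+x$ when $x\ge0$, and from $e^{-x}\ge1-x$ when $x<0$. By (\ref{kkt}),
\begin{equation}\label{first}
a'(\xi_\gamma-\lambda_\gamma g_\gamma)=\En\{Wu(1-e^{-u})\}\ge\|u\|_W^2/(1+t).
\end{equation}
Lemma \ref{lasso} with $D=1+t$ and $h=0$, together with (C4), gives
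\[
t\le M_n\|a\|_1\le CM_ns_\gamma r(1+t)\le(1+t)/2.
\]
Thus $t\le1$, and the bounds of the lemma become
\begin{equation}\label{rateg}
\|u\|_W\le2Cr\sqrt{s_\gamma},\qquad \|a\|_1\le2Cs_\gamma r.
\end{equation}

\noindent\textit{Step 2: the outcome regression.} For $|x|\le1$, we have $e^{-x}\ge1/e$ and $|1-e^{-x}|\le2|x|$. By (\ref{kkt}) and the Cauchy--Schwarz inequality,
\[
b'(\xi_\beta-\lambda_\beta g_\beta)=\En\bigl[W\{e^{-u}v^2+(1-e^{-u})\eps v\}\bigr]\ge\|v\|_W^2/e-2\|u\eps\|_W\|v\|_W.
\]
Lemma \ref{lasso} with $D=e$ and $h=2\|u\eps\|_W$ gives
\begin{equation}\label{rateb}
r\|b\|_1\lesssim s_\beta r^2+\|u\eps\|_W^2.
\end{equation}

\noindent\textit{Step 3: the remainder.} By the definition of $U$ (see also Tan, 2020a),
\begin{equation}\label{ident}
U(\hat\eta)-U(\eta^*)=(1-A-\hat W)v+W(e^{-u}-1)\eps.
\end{equation}
Let $R$ be the sample average of (\ref{ident}). The first equation in (\ref{kkt}) shows that
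\[
R=-\lambda_\gamma g_\gamma'b-\xi_\beta'a+\En\{W(e^{-u}-1+u)\eps\}.
\]
Since $|e^{-x}-1+x|\le x^2$ for $|x|\le1$, it follows from (\ref{rateg}) and (\ref{rateb}) that
\begin{equation}\label{rem}
|R|\le c_1r\|b\|_1+Br\|a\|_1+\|u\|_W\|u\eps\|_W\lesssim(s_\gamma+s_\beta)r^2+\|u\eps\|_W^2.
\end{equation}

\noindent\textit{Step 4: conditioning.} Let $\mathcal{G}$ be the $\sigma$-field generated by $(A_i,X_i)_{i\le n}$. Every $W_i$ and $u_i$ is $\mathcal{G}$-measurable, and $W_i=0$ unless $A_i=1$. By independence of the observations and (C1),
\[
E\bigl(\|u\eps\|_W^2\,\big|\,\mathcal{G}\bigr)=\frac1n\sum_{i=1}^nW_iu_i^2\,E(\eps_i^2|A_i=1,X_i)\le K\|u\|_W^2.
\]
The event $\mathcal{E}_n$ depends on the outcomes, but by (\ref{rateg}) it is contained in the event $\mathcal{F}_n=\{\|u\|_W\le2Cr\sqrt{s_\gamma}\}$, which belongs to $\mathcal{G}$. Therefore
\begin{equation}\label{cond}
E\bigl(\|u\eps\|_W^2\,1_{\mathcal{E}_n}\bigr)\le E\bigl(\|u\eps\|_W^2\,1_{\mathcal{F}_n}\bigr)\le4KC^2s_\gamma r^2.
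\end{equation}
With (\ref{rem}), this gives $E(|R|1_{\mathcal{E}_n})\le C'(s_\gamma+s_\beta)r^2$ for a constant $C'$. By Markov's inequality, for all $x>0$,
\[
P_n\bigl(\sqrt n|R|>x\bigr)\le P_n(\mathcal{E}_n^c)+\frac{C'(s_\gamma+s_\beta)\log p}{x\sqrt n}.
\]
Both claims follow. $\Box$

\bigskip
The saving in this proof comes from the quantity $\|u\eps\|_W^2$. It bounds both the effect of the estimated weights in Step 2 and the non-linear term in Step 3, and it equals $a'\En(W\eps^2ZZ')a$. To bound it in the manner of Tan (2020a), one replaces this matrix by its expectation, compares that with $\Sigma$, and then returns to the sample Gram matrix. This calls for concentration of the products $W\eps^2Z_jZ_k$, and thus for stronger tail conditions. Step 4 avoids all three moves. Unlike the original proof, ours also needs no $\ell_2$ rates and no bound on the Hessian of $U$.

The other ingredients are adapted from known arguments. Lemma \ref{lasso} is a variant of the compatibility argument in B\"uhlmann and van de Geer (2011, Chapter 6). Step 1 is an elementary version of the self-concordance reasoning of Bach (2010) and Tan (2020b), in which the factor $1/(1+t)$ makes the inequality for $t$ linear.

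\subsection{Further properties}\label{further}

\textit{Existence.} The objective in (\ref{bet}) is continuous and coercive, so $\hat\beta$ exists. For $\hat\gamma$, work on $\mathcal{E}_n$ with $n$ large, and let $\gamma^*+a$ minimise the objective in (\ref{gam}) subject to $\|a\|_1\le1$. The directional derivative towards $\gamma^*$ is non-negative at this point. Hence (\ref{first}) holds for some subgradient $g_\gamma$, with `$\ge$' in place of `$=$'. This is all that Step 1 uses, so $\|a\|_1\le2Cs_\gamma r<1$. The constrained minimiser is thus interior and, by convexity, global.

Existence can fail without a lower bound on $\lambda_\gamma$. When $p\ge n$ and $X$ has a density, there is almost surely a vector $d$ with $d'Z_i=A_i-1$ for all $i$. The objective in (\ref{gam}) tends to $-\infty$ along the ray through $d$ whenever $\lambda_\gamma\|d\|_1<\En(1-A)$.

\medskip
\noindent\textit{Fixed dimension.} Suppose that $p\ge2$ is fixed, $s_\gamma+s_\beta\ge1$, and the eigenvalues of $\Sigma$ are bounded away from zero. By Chebyshev's inequality, the limiting probability of $\mathcal{E}_n$ can be brought arbitrarily close to 1 by taking $B$ large. On this event, $\|d\|_1$ is at most a constant times $\|d'Z\|_W$ for all $d$, when $n$ is large. For any positive penalties of order $O(r)$, (\ref{key}) then holds with $\kappa=1$, with $s_\theta$ replaced by 1, and with a larger constant. The rest of the proof is unchanged, so both conclusions remain true.

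\medskip
\noindent\textit{Other regularity conditions.} The bound on $W$ and the tail conditions (C3) were used only to show that $P_n(\mathcal{E}_n)\to1$. Any other assumptions that ensure this may take their place. The intercept may also be left unpenalised, provided that it is counted in $S_\gamma$ and $S_\beta$, since on these sets we used only that $|g_j|\le1$.

\medskip
\noindent\textit{Confidence intervals.} By (\ref{rateg}), (\ref{rateb}) and (\ref{cond}),
\[
\|\hat\gamma-\gamma^*\|_1=O_{P_n}(s_\gamma r),\qquad\|\hat\beta-\beta^*\|_1=O_{P_n}\{(s_\gamma+s_\beta)r\},
\]
in agreement with Tan (2020a). The sharper rate $s_\beta r$ for $\hat\beta$, which is an intermediate step in the original proof, is neither needed nor claimed here. On $\mathcal{E}_n$, (\ref{ident}) gives
\[
|U_i(\hat\eta)-U_i(\eta^*)|\le(1+eK)M_n\|b\|_1+2KM_n\|a\|_1A_i|\eps_i|.
\]
By (C1) and (C4), the sample mean square of the right-hand side is $o_{P_n}(1)$. The sample standard deviation $\hat\sigma$ of the $U_i(\hat\eta)$ thus differs by $o_{P_n}(1)$ from that of the $U_i(\eta^*)$.

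Suppose further that $s_n\log p/\sqrt n\to0$, and that $U(\eta^*)$ has variance bounded away from zero and a bounded absolute central moment of some order above 2. Proposition \ref{main} and Lyapunov's theorem then show that $\hat\mu\pm1.96\,\hat\sigma/\sqrt n$ is a uniformly valid asymptotic 95\% confidence interval for $E\{U(\eta^*)\}$. This expectation equals $\mu_0$ when either working model is correct (Vermeulen and Vansteelandt, 2015).

\section{Discussion}

We have derived the expansion of the penalised bias-reduced DR estimator from two applications of one Lasso inequality and a conditional expectation. The argument allows $p$ to exceed $n$, uses no sample splitting and loses no logarithmic factors. Because it ends with Markov's inequality, it does not reproduce the exponential tail bounds that Tan (2020a) obtains for sub-Gaussian residuals. These are not part of the proposition and are not required for uniform inference.

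The proof relies on the propensity score being fitted without the outcomes, which is a consequence of the linearity of model $\mathcal{B}$. With a non-linear outcome model, the bias-reduced equations for $\gamma$ involve $\beta$, and Step 4 no longer applies as it stands. Such coupled equations are studied by Smucler et al.\ (2019) and Ghosh and Tan (2020). We do not know whether they admit an equally short analysis.

\section*{Appendix: the probability of $\mathcal{E}_n$}

Each of $\xi_\gamma$, $\xi_\beta$ and $\En(WZZ')-\Sigma$ is an average $\En V$ of i.i.d.\ mean zero vectors of dimension $q\le(p+1)^2$. Note that $2q\le p^3$ for $p\ge4$. We take $B=6\nu$, with $\nu$ as below.

Under (C1) and (C3)(a), $E\|V\|_\infty^2\le\nu^2$ for a constant $\nu$ depending only on $K$. Nemirovski's inequality (B\"uhlmann and van de Geer, 2011, Lemma 14.24) and the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) give, respectively,
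\[
E\|\En V\|_\infty\le\Bigl\{\frac{8\log(2q)}{n}E\|V\|_\infty^2\Bigr\}^{1/2}\le5\nu r,\qquad
\mathrm{Var}\,\|\En V\|_\infty\le\frac{E\|V_1-V_2\|_\infty^2}{2n}\le\frac{2\nu^2}{n}.
\]
By Chebyshev's inequality, $P_n(\|\En V\|_\infty>6\nu r)\le2/\log p$. The bound on $\max_i\|Z_i\|_\infty$ holds by assumption.

Under (C1) and (C3)(b), each $V_j$ is a centred product of a bounded variable and at most two sub-Gaussian variables. Hence $E\exp(|V_j|/\nu)\le2$ for a constant $\nu$ depending only on $K$, and so $E|V_j|^k\le k!\,\nu^k$ for all integers $k\ge2$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) gives
\[
P_n(|\En V_j|>x)\le2\exp\{-nx^2/(4\nu^2+2\nu x)\}.
\]
Once $6r\le1$, a union bound yields $P_n(\|\En V\|_\infty>6\nu r)\le2qp^{-6}\le p^{-3}$. Finally, by Markov's inequality and a union bound, $P_n(\max_i\|Z_i\|_\infty>M_n)\le2n(p+1)/(np)^2$. All these bounds tend to zero and do not depend on $P_n\in\mathcal{P}_n$. $\Box$

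\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \textit{Journal of the Royal Statistical Society, Series B}, 80, 597--623.
\item Avagyan, V. and Vansteelandt, S. (2017). Honest data-adaptive inference for the average treatment effect under model misspecification using penalised bias-reduced double-robust estimation. arXiv:1708.03787.
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \textit{Electronic Journal of Statistics}, 4, 384--414.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.
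\item B\"uhlmann, P. and van de Geer, S. (2011). \textit{Statistics for High-Dimensional Data}. Springer.
\item Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. \textit{Journal of Econometrics}, 189, 1--23.
\item Ghosh, S. and Tan, Z. (2020). Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data. arXiv:2009.12033.
\item Ning, Y., Peng, S. and Imai, K. (2020). Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. \textit{Biometrika}, 107, 533--554.
\item Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.
\item Tan, Z. (2020a). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \textit{Annals of Statistics}, 48, 811--837. arXiv:1801.09817.
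\item Tan, Z. (2020b). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \textit{Biometrika}, 107, 137--158. arXiv:1710.08074.
\item Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \textit{Journal of the American Statistical Association}, 110, 1024--1036.
\end{list}

\end{document}
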